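# Structured Intervention Networks Can Converge to the Wrong Causal Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Intervention Networks (SIN) estimate treatment effects by alternately updating treatment features and their regression on covariates, the *propensity features*. We analyze SIN for linear models, with population gradients and the exact mean outcome. (i) We construct problems whose propensity model is exact for the true features, yet the small-step limit of SIN returns $1/\theta$ times the true effect from almost every initialization. This holds for every update ratio and every width up to half the number of inert treatment attributes. With sufficiently heterogeneous effects, $\theta$ is arbitrarily large under arbitrarily weak confounding. (ii) If the propensity model is exact for all candidate features and weight decay is used, convergence of the small-step limit is guaranteed if and only if $(\sqrt\kappa-1)(\Gamma-1)\le2$. Here $\kappa$ is the condition number of the propensity regression and $\Gamma$ is the ratio of the largest to the smallest effect size. (iii) With weight decay, reweighting the propensity loss removes both failures.

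## 1 Introduction

A molecule or a text has many attributes, and usually only some of them affect an outcome. Estimating conditional average treatment effects (CATEs) for such treatments therefore involves learning which features matter. Kaddour et al. [1] extend the Robinson decomposition [2] to this setting and prove a quasi-oracle regret bound for *fixed* features. Their algorithm, SIN, *learns* the features, and they leave its convergence open.

One might expect the open case to cost a slower rate or a stronger condition on the first stage. We show that consistency itself can fail, with infinite data and no first-stage error. The propensity regression weights all units equally, while the outcome loss emphasizes units with large effects. If the regression overshoots on those units, the treatment features move toward the overshoot, and the next regression overshoots further.

Our results concern linear models, population gradients and an exact mean outcome:

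- **An exactly solvable counterexample:** The propensity model is correct for the true features. Nevertheless, the small-step limit of SIN shrinks the effect by the factor $\theta=\rho^2(\Gamma+1)^2/(4\Gamma)$ whenever $\theta>1$, where $\rho$ measures confounding. This holds from almost every initialization, for all update ratios, at widths up to half the number of inert attributes.
- **Limits of the usual remedies:** With small positive weight decay and finite steps, almost every run either fails to converge or has the same wrong limit, at any width. For large $\theta$, early stopping does not help from a natural initialization.
- **A sharp convergence threshold:** For propensity models that are correct for every candidate feature, we determine when the small-step limit with weight decay must converge. Beyond the threshold it can fail in a randomized trial.
- **A repair:** With weight decay and a reweighted propensity loss, almost every trajectory converges to a global minimizer.

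## 2 Related Work

The guarantees of [1, 3, 4] bound the error of a minimizer of a loss into which nuisance estimates have been inserted. In SIN the nuisance target moves with the features, so these guarantees do not apply, and our examples do not contradict them. We know of no earlier convergence or divergence theorem for SIN.

The nearest phenomenon is the divergence of temporal-difference learning and fitted value iteration, found by Baird [5] and Tsitsiklis and Van Roy [6]. From them we take the idea that a projection in one norm can be expansive in another. What is new here is its occurrence in causal estimation, the exact limit of the resulting nonlinear dynamics, and the convergence threshold. Appendix A credits the other tools.

## 3 Preliminaries

### 3.1 Product Effects and Regret

We observe covariates $X$, a treatment $T$ and an outcome $Y$, with no hidden confounding and
$$Y=f_0(X)+\phi(X)\,w^{*\top}\beta(T)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X,T]=0 .$$
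All variables are bounded. The learner knows $\phi$, the linearly independent basis $\beta$, and $m(X)=\mathbb E[Y\mid X]$. At width $d$ it fits
$$g(x)=\phi(x)a,\qquad h(t)=H\beta(t),\qquad e(x)=\Omega\psi(x),$$
all with values in $\mathbb R^d$, where $N=\mathbb E[\psi\psi^\top]\succ0$. The CATE estimate is $g(x)^\top(h(t')-h(t))$. The model $e$ estimates the propensity features $e^h(x)=\mathbb E[h(T)\mid x]$.

The regret of [1] is
$$R=\mathbb E\operatorname{Var}\big(\phi\,w^{*\top}\beta-g^\top h\mid X\big).$$

The propensity model is **realizable** if $\mathbb E[w^{*\top}\beta\mid X]$ lies in the span of $\psi$. It is **closed** if every coordinate of $\mathbb E[\beta\mid X]$ does. We write $|\cdot|$ for Euclidean and Frobenius norms.

### 3.2 Training Dynamics

SIN uses two losses:
$$J=\mathbb E\big(Y-m-g^\top(h-e)\big)^2-\mathbb E\varepsilon^2=R+\mathbb E\big(g^\top(e^h-e)\big)^2,\qquad J_e=\mathbb E|h-e|^2. \tag{1}$$
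For weight decay $\lambda\ge0$, let $J_\lambda=\frac12J+\frac\lambda2(|a|^2+|H|^2)$. One round takes $K$ gradient steps of size $\eta$ on $J_\lambda$ in $(a,H)$, then one step of size $\eta_e$ on $\frac12J_e$ in $\Omega$.

As the steps shrink with *update ratio* $\gamma=\eta_e/(K\eta)$ fixed, we obtain the **SIN flow**, with time $s$:
$$(\dot a,\dot H)=-\nabla_{a,H}J_\lambda,\qquad \dot\Omega=-\tfrac\gamma2\nabla_\Omega J_e .$$
We also allow $\gamma=\infty$. Then $\Omega$ always minimizes $J_e$, but is still held constant when differentiating $J_\lambda$. "Almost every" refers to Lebesgue measure on the free parameters.

## 4 Convergence to the Wrong Effect

### 4.1 The Construction

Fix $\rho\in(0,1)$, $\Gamma>1$ and an integer $p$. Put $k=(\Gamma+\Gamma^{-1})/2$. Let $\phi>0$ be distributed as
$$\phi^2=\frac{1+\Gamma^2}{2}\ \text{ with probability }\frac1{1+\Gamma^2},\qquad \phi^2=\frac{1+\Gamma^2}{2\Gamma^2}\ \text{ otherwise}. \tag{2}$$
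Then $\mathbb E\phi^2=1$, $\mathbb E\phi^4=k^2$ and $\max\phi/\min\phi=\Gamma$.

**Covariates.** Let $Z$ be uniform on $\{\pm1\}^p$ and independent of $\phi$. Set
$$X=UZ,\qquad U=\frac{k+\phi^2}{\sqrt{2k(k+1)}}.$$
Then $\mathbb E[XX^\top]=I$, and $\phi$ is a function of $X$.

**Treatments.** Let $T=(T_0,S)\in\{\pm1\}^{1+p}$. Given $X$, its coordinates are independent, with $\mathbb E[T_0\mid X]=0$ and $\mathbb E[S\mid X]=\rho Z$.

**Outcomes.** Let $Y=\phi(X)T_0+\varepsilon$. The active attribute $T_0$ is randomized, while the $p$ attributes $S$ are confounded but inert.

**Models.** Take $\beta(t)=t$ and $\psi(x)=x$. Write $H=(c,B)$, so that $h=cT_0+BS$.

Overlap holds, the bases are orthonormal, and the product effect has rank one. The true feature $T_0$ has propensity feature zero, so the model is realizable. It is not closed.

Statistically, the problem is easy. The fixed-feature estimator of [1], with this same propensity model, recovers the effect exactly in the population. So does plain regression of $Y$ on $\phi(X)T$.

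The estimated effect of flipping $T_0$ is $z=a^\top c$ times the true effect, and
$$R=(1-z)^2+(1-\rho^2)|B^\top a|^2 .$$
The Zero baseline, which predicts no effect, has $R=1$.

### 4.2 The Limit of SIN

Define
$$\boxed{\ \theta=\rho^2\,\frac{(\Gamma+1)^2}{4\Gamma}\ }$$

**Theorem 1** (Wrong limit). *In the construction, let $\theta>1$, $2d\le p$, $\lambda=0$ and $\gamma\in(0,\infty]$. From almost every initialization, the SIN flow satisfies*
$$z(s)\to1/\theta,\qquad\text{and hence}\qquad \liminf_{s\to\infty}R\ge(1-1/\theta)^2 .$$
*(Proof in Appendix B.)*

For example, $\rho=0.9$ and $\Gamma=9$ give $4/9$ of the true effect.

The ratio $p(t\mid x)/p(t)$ lies between $(1-\rho)^p$ and $(1+\rho)^p$. By taking $\rho$ small and then $\Gamma$ large, we make the study arbitrarily close to a randomized trial and the lower bound arbitrarily close to the regret of Zero. No requirement on the accuracy of $\widehat m$ excludes this, because $\widehat m=m$.

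The limit $1/\theta$ minimizes $(1-z)^2+(\theta-1)z^2$, and the proof explains why. The weights $B$ on the inert attributes grow without bound, in step with $c$, until they act on $z$ as a ridge penalty of strength $\theta-1$. The alternation thus creates regularization bias although no regularizer is present.

The constant $\theta$ is the largest overshoot that any linear propensity model can produce. Let $\Pi$ be the least-squares projection onto the span of $\psi$.

**Proposition 2** (The construction is extremal). *In the setting of Section 3, suppose that $\sup|\phi|/\inf|\phi|\le\Gamma$, and that $\mathbb E[\phi^2\,\mathbb E[u\mid X]^2]\le\rho^2\,\mathbb E[\phi^2u^2]$ for all $u$ in the span of $\beta$. Then, for all such $u$,*
$$\mathbb E[\phi^2u\,\Pi u]\le\theta\,\mathbb E[\phi^2u^2],$$
*with equality in the construction for $u=S_j$. If $\theta<1$, the model is realizable and $a\ne0$ is held fixed, then the flow of $H$ with $\lambda=0$ and $\gamma=\infty$ has $R\to0$. (Proof in Appendix C.)*

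### 4.3 Weight Decay, Finite Steps and Early Stopping

The parameters in Theorem 1 diverge, which suggests adding weight decay. The wrong limit survives, and it does not depend on the amount of decay.

**Theorem 3** (Discrete algorithm). *In the construction, let $\theta>1$, $0<\lambda<1-1/\theta$, $0<\eta<1/2$ and $0<\eta_e<1$. Let $d,p,K\ge1$ be arbitrary. From almost every initialization, either the sequence of all SIN iterates fails to converge, or $z\to1/\theta$. (Proof in Appendix C.)*

By comparison, global minimizers of $J_\lambda$ have $z=1-\lambda$.

A run might still pass near the truth on its way to the limit. This need not happen.

**Proposition 4** (Early stopping). *In the construction, let $\theta\ge3$, $\lambda=0$ and $\gamma\in(3/\theta,\infty]$. Start the flow with $a=0$, with $H$ having orthonormal rows and $0<|c|^2\le1/2$, and with $\Omega$ minimizing $J_e$. Then $z(s)<8/(\theta+7)$ for all $s$. (Proof in Appendix C.)*

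## 5 When Alternating Training Converges

### 5.1 A Sharp Threshold for Closed Models

The natural response to Section 4 is to enlarge the propensity model until it is closed. Whether this suffices depends on how well conditioned the model is. Call $\frac12R+\frac\lambda2(|a|^2+|H|^2)$ the *oracle objective*.

**Theorem 5** (Sharp threshold). *Consider closed models in which $\sup|\phi|/\inf|\phi|\le\Gamma$ and $N$ has condition number at most $\kappa$.*

*(a) Suppose $(\sqrt\kappa-1)(\Gamma-1)\le2$. For every width and all $\lambda,\gamma\in(0,\infty)$, every trajectory of the SIN flow converges, and its limit has $e=e^h$. Almost every trajectory converges to a global minimizer of the oracle objective.*

*(b) Suppose $(\sqrt\kappa-1)(\Gamma-1)>2$. There is such a model for a randomized trial with binary $X$ and binary $T$ in which, for every width and all sufficiently small $\lambda,\gamma>0$, almost every trajectory fails to converge.*

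*(Proof in Appendix D.)*

Small $\gamma$ corresponds to large $K$. Kaddour et al. [1] found that $K>1$ stabilized their experiments; part (b) shows that raising $K$ is not safe in general. Part (a) shows that whitening $\psi$, which gives $\kappa=1$, is safe for closed models.

### 5.2 Reweighting the Propensity Loss

Both failures arise because $J$ and $J_e$ measure propensity errors in different norms. We can align them by training $e$ on
$$\widetilde J_e=\mathbb E\big(g(X)^\top(h(T)-e(X))\big)^2 .$$
Like $J_e$, this loss involves neither $Y$ nor $\widehat m$, and $e=e^h$ minimizes it.

**Proposition 6** (Repair). *For any models $g,h,e$, the losses $\widetilde J_e$ and $J$ differ by a term that does not depend on $e$.*

*In the setting of Section 3, suppose $\mathbb E[w^{*\top}\beta\mid X]=\omega^{*\top}\psi$, and let $\lambda,\gamma\in(0,\infty)$. Replace $J_e$ in the flow by $\widetilde J_e+\lambda|\Omega|^2$. Then almost every trajectory converges to a global minimizer of $J_\lambda+\frac\lambda2|\Omega|^2$, and its limit satisfies*
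$$R\le2\lambda\sqrt{|w^*|^2+|\omega^*|^2}.$$
*(Proof in Appendix D.)*

## 6 Limitations, Future Work and Potential Negative Societal Impacts

**Limitations and future work.** We study linear models and plain population gradients. We make no claim about Adam, minibatch noise, or the experiments of [1].

Theorem 1 concerns the small-step limit, and our finite-step result needs positive weight decay. Proposition 2 proves convergence for $\theta<1$ only with $g$ fixed and $\gamma=\infty$. Theorem 5(b) proves non-convergence without bounding the resulting error. Proposition 6 gives no quasi-oracle rate for an estimated $m$.

**Potential negative societal impacts.** These are worst-case examples, and they should not be read as a reason to skip adjustment for confounding. They do show that an effect estimate can settle at a value that greatly understates a benefit or a harm.

## 7 Conclusion

The quasi-oracle guarantee for fixed features cannot be extended to SIN under realizability alone: its flow can converge to an arbitrarily small fraction of the true effect. For closed linear models with weight decay, convergence of the flow is guaranteed exactly when $(\sqrt\kappa-1)(\Gamma-1)\le2$. Reweighting the propensity loss restores convergence without closedness or this condition.

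## A Other Related Work and Standard Tools

**Training dynamics.** Gradient flows of factorized models conserve the imbalance between layers [7], and related identities hold for some stop-gradient methods [8]. Appendix B uses an approximate identity of this kind. The inequality in Theorem 5 is the classical condition for the symmetrized product of two positive definite matrices to be positive semidefinite [9]. Our contribution is to show that it governs SIN and is attained by a randomized trial. Stabilization by reweighting has a precedent in emphatic temporal-difference learning [10].

**Landscapes and lower bounds.** Sharp landscape results for factorized objectives [11, 12] concern critical points of a single loss, whereas SIN need not descend any loss. Structure-agnostic lower bounds such as [13] concern the information available in the data. In our examples that information is sufficient, and the failure belongs to the algorithm.

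We use three standard facts.

**Fact 1** (Center-stable manifolds; [14, Theorem III.7] with the covering argument of [15]). Let $\Phi:\mathbb R^n\to\mathbb R^n$ be $C^1$, with Jacobian invertible almost everywhere. Call a fixed point *unstable* if the Jacobian there is invertible and has an eigenvalue of modulus above one. The points whose orbits converge to unstable fixed points form a null set.

Applied to the time-one map, this covers smooth flows defined for all positive times, and equilibria with an eigenvalue of positive real part.

**Fact 2** (Łojasiewicz; see [16]). If $\mathcal V$ is real analytic and a bounded $C^1$ curve $x(s)$ satisfies $\dot{\mathcal V}\le-\delta(|\nabla\mathcal V|^2+|\dot x|^2)$ for some $\delta>0$, then $x(s)$ converges.

**Fact 3** (Kantorovich). If $A\succ0$ has condition number $\kappa$, the largest angle between $y$ and $Ay$ is $\arccos\frac{2\sqrt\kappa}{\kappa+1}$.

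## B Proof of Theorem 1

### B.1 Problem set-up

Let $u_j=\mathbb E[\phi^2U^j]$. The construction gives
$$\mathbb E[\phi^2SS^\top]=I,\quad \mathbb E[\phi^2SX^\top]=\rho u_1I,\quad \mathbb E[\phi^2XX^\top]=u_2I,\quad \mathbb E[SX^\top]=\rho\,\mathbb E[U]\,I .$$
Moreover $u_1\mathbb E[U]=(k+1)/2$, so $\rho^2u_1\mathbb E[U]=\theta$. Define
$$W=\rho u_1\Omega,\qquad r=1-z,\qquad \mu=\theta-1,\qquad \nu=\frac{u_2}{\rho^2u_1^2}-1,\qquad q=\mu^2+\nu\theta^2 .$$
Here $\nu>0$, since $u_2\ge u_1^2$ and $\rho<1$. Define also
$$\Delta=\theta B-W,\qquad L=W-B=\mu B-\Delta,\qquad M=LL^\top+\nu WW^\top .$$
Expanding (1) gives $J=r^2+a^\top Ma$. The flow with $\lambda=0$ is
$$\dot a=rc-Ma,\qquad \dot c=ra,\qquad \dot B=aa^\top L,\qquad \dot W=\gamma\Delta. \tag{3}$$
Consequently,
$$\tfrac12\tfrac d{ds}|a|^2=r-J\le\tfrac14-a^\top Ma,\qquad \tfrac d{ds}(cc^\top-aa^\top)=Maa^\top+aa^\top M, \tag{4}$$
$$\dot z=r(|a|^2+|c|^2)-c^\top Ma. \tag{5}$$
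Both $|a|^2$ and $|c|^2$ have derivative at most $1/2$, and $(B,W)$ solves a linear equation given $a$. Solutions therefore exist for all $s\ge0$.

**Convention.** For $\gamma=\infty$, the last equation of (3) is replaced by $\Delta\equiv0$, and terms containing $\Delta$ are dropped. Constants $C$ may depend on the trajectory but not on time.

### B.2 Proof strategy

We first show that $\int_0^\infty|a|^2=\infty$ for almost every trajectory. A monotone matrix then shows that $B$ diverges and $a$ vanishes. Finally, an approximate conservation law gives $M\approx\mu cc^\top$, which turns (5) into $\dot z\approx|c|^2(1-\theta z)$.

We use one observation twice. Since $\frac d{ds}|a|^2\le\frac12$, the bound $|a(s)|^2\ge\epsilon$ implies $|a|^2\ge\epsilon/2$ on $[s-\epsilon,s]$. Hence $a\to0$ whenever $\int|a|^2$ or $\int|a|^3$ is finite.

### B.3 Exceptional initializations

**Lemma 7.** *The initializations with $\int_0^\infty|a|^2<\infty$ form a null set.*

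*Proof.* For finite $\gamma$ we have $\dot\Delta=\theta\dot B-\gamma\Delta$. In all cases,
$$\tfrac d{ds}(|B|^2+|\Delta|^2)\le C|a|^2(|B|^2+|\Delta|^2).$$
By Grönwall's inequality, $B$, $\Delta$ and $M$ are bounded. Thus $\dot B$ is integrable, $B$ converges, and $\Delta\to0$.

We have $a\to0$, and the trace of the second identity in (4) shows that $c$ is bounded. Hence $\dot c\to0$ and $\dot a=c+o(1)$. Integrating over $[s,s+1]$ gives $c\to0$.

The trajectory therefore converges to an equilibrium with $a=c=0$. There the Jacobian has the decoupled $(a,c)$ block $\begin{pmatrix}-M&I\\ I&0\end{pmatrix}$, which has a positive eigenvalue. Fact 1 applies. ∎

Since $p\ge2d$, almost every initialization admits $\Xi\in\mathbb R^{p\times d}$ with $B(0)\Xi=I$ and $\Delta(0)\Xi=0$. From now on, fix such an initialization with $\int_0^\infty|a|^2=\infty$.

### B.4 A monotone matrix

Let $V=\mu B^\top B-\Delta^\top\Delta/\theta$. Using $L=\mu B-\Delta$, we find
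$$\dot V=2L^\top aa^\top L+\frac{2\gamma}\theta\Delta^\top\Delta\succeq0. \tag{6}$$
The $d\times d$ matrices $B_1=B\Xi$ and $V_1=\Xi^\top V\Xi$ therefore satisfy
$$\mu B_1^\top B_1\succeq V_1\succeq\mu I. \tag{7}$$

**Lemma 8.** *The quantities $a$, $J$, $B^\top a$, $\Delta$ and $\dot V$ are bounded. Moreover, for $j=2,3$,*
$$\|\Delta\|_{L^j[0,s]}\le C\big(1+\|a\|_{L^j[0,s]}\big),\qquad \sup_{s'\le s}|B(s')|\le C(1+|B(s)|).$$

*Proof.* Since $B_1$ is square, (7) gives $B_1B_1^\top\succeq I$, and hence $BB^\top\succeq I/C$. As $B=W-L$ and $\nu>0$, also $M\succeq I/C$. By (4), $a$ is bounded.

Every fixed linear combination $P$ of $B$ and $W$ satisfies $|P^\top a|\le C\sqrt J$. The vector $\dot W^\top a$ equals $\gamma\Delta^\top a$ for finite $\gamma$, and $\theta|a|^2L^\top a$ for $\gamma=\infty$. In both cases its norm is at most $C\sqrt J$. Since $(a,c,B)$ follows the negative gradient of $J/2$,
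$$\dot J\le-2|\dot a|^2+CJ .$$
If $J\ge4$, then (4) and $|r|\le\sqrt J$ give $|a||\dot a|\ge J-r\ge J/2$. In that case $\dot J\le-J^2/C+CJ$. So $J$ is bounded, and so are $B^\top a$ and $L^\top a$.

It follows that $|\dot B|\le C|a|$. For finite $\gamma$,
$$\Delta(s)=e^{-\gamma s}\Delta(0)+\theta\int_0^se^{-\gamma(s-s')}\dot B(s')\,ds' .$$
Thus $\Delta$ is bounded, and Young's convolution inequality gives the $L^j$ bounds. By (6), $\dot V$ is bounded.

The last claim holds because $\operatorname{tr}V=\mu|B|^2-|\Delta|^2/\theta$ is nondecreasing and $\Delta$ is bounded. ∎

**Lemma 9.** *We have $\int_0^s|a|^2\le C(1+|B(s)|)$ and $\int_0^\infty|a|^3<\infty$. In particular, $|B|\to\infty$ and $a\to0$.*

*Proof.* Since $\mu B^\top a=L^\top a+\Delta^\top a$ and $a$ is bounded, (6) gives $B^\top aa^\top B\preceq C\dot V$. Together with (7),
$$\frac d{ds}\log\det V_1=\operatorname{tr}(V_1^{-1}\dot V_1)\ge\frac1C\,a^\top B_1V_1^{-1}B_1^\top a\ge\frac{|a|^2}{C\mu}. \tag{8}$$
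Integrating and using $\det V_1\le C|B|^{2d}$ proves the first claim.

Let $v_1,\dots,v_d\ge\mu$ be the ordered eigenvalues of $V_1$. By Weyl's inequalities and Lemma 8, they are Lipschitz, with $0\le\dot v_i\le C$ almost everywhere. By (8),
$$|a|^3\le C\Big(\sum_i\frac{\dot v_i}{v_i}\Big)^{3/2}\le C\sum_i\frac{\dot v_i}{v_i^{3/2}} .$$
Each summand on the right has integral at most $2/\sqrt\mu$. ∎

### B.5 From approximate conservation to the limit

Expanding $M$ gives
$$M=qBB^\top-(\mu+\nu\theta)(B\Delta^\top+\Delta B^\top)+(1+\nu)\Delta\Delta^\top. \tag{9}$$
Let $D=qBB^\top-\mu(cc^\top-aa^\top)$. By (3) and (4), $\dot D$ is the sum of $(qBL^\top-\mu M)aa^\top$ and its transpose.

By (9), the $BB^\top$ terms in $qBL^\top-\mu M$ cancel. What remains is a linear combination of $B\Delta^\top$, $\Delta B^\top$ and $\Delta\Delta^\top$. Since $B^\top a$ and $\Delta^\top a$ are bounded,
$$|\dot D|\le C\big(|B||\Delta||a|^2+|\Delta||a|\big).$$
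Hölder's inequality and Lemmas 8 and 9 now give, with norms taken on $[0,s]$,
$$|D(s)|\le C\Big(1+\sup_{s'\le s}|B(s')|\,\|\Delta\|_{L^3}\|a\|_{L^3}^2+\|\Delta\|_{L^2}\|a\|_{L^2}\Big)\le C(1+|B(s)|).$$
Taking traces and using $|B|\to\infty$ shows that $\mu|c|^2/(q|B|^2)\to1$. In particular $|c|\to\infty$. By (9),
$$M=\mu cc^\top+O(|c|).$$
Substitute this into (5). As $r$ is bounded and $a\to0$,
$$\dot z=|c|^2\big(r-\mu z+o(1)\big)=|c|^2\big(1-\theta z+o(1)\big).$$
Fix $\epsilon>0$. At all sufficiently late times, $\dot z\le-1$ if $z\ge1/\theta+\epsilon$, and $\dot z\ge1$ if $z\le1/\theta-\epsilon$. Hence $z\to1/\theta$. ∎

## C Remaining Proofs for Section 4

### C.1 Proof of Proposition 2

Let $f=\mathbb E[u\mid X]$ and $f'=2\Pi f-f$. Since $2\Pi-I$ is a reflection, $\mathbb Ef'^2=\mathbb Ef^2$.

Put $\xi=\inf|\phi|\cdot\sup|\phi|$. Pointwise, $2\phi^2ff'\le\xi f'^2+\phi^4f^2/\xi$. Therefore
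$$\mathbb E[\phi^2ff']\le\tfrac12\,\mathbb E\Big[\phi^2f^2\Big(\frac\xi{\phi^2}+\frac{\phi^2}\xi\Big)\Big]\le k\,\mathbb E[\phi^2f^2].$$
It follows that
$$\mathbb E[\phi^2u\,\Pi u]=\tfrac12\mathbb E[\phi^2f(f+f')]\le\tfrac{1+k}2\,\mathbb E[\phi^2f^2]\le\theta\,\mathbb E[\phi^2u^2].$$
The moments in Appendix B.1 give equality for $u=S_j$.

For the last claim, let $F=H^\top a$. Realizability gives
$$\dot F=-|a|^2A(F-w^*),\qquad A=\mathbb E[\phi^2\beta(\beta-\Pi\beta)^\top].$$
If $\theta<1$, the symmetric part of $A$ is positive definite, so $F\to w^*$. ∎

### C.2 Proof of Theorem 3

A limit of the iterates satisfies
$$W=\theta B,\qquad \lambda c=ra,\qquad \lambda B=\mu aa^\top B,\qquad \lambda a=rc-Ma .$$
If $B\ne0$, the third equation forces $|a|^2=\lambda/\mu$. The second then gives $\mu z=r$, that is, $z=1/\theta$.

If $B=0$, then either $a=c=0$, or $a=c$ with $|a|^2=1-\lambda$. By Fact 1, it suffices to show that these are unstable fixed points of the one-round map.

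At such a point, the Jacobian splits into an $(a,c)$ block and a $(B,W)$ block. The first block is $(I-\eta\mathcal H)^K$, where $\mathcal H$ is the Hessian of $\frac12r^2+\frac\lambda2(|a|^2+|c|^2)$. This Hessian has operator norm at most $2$, so the block is invertible.

The second block is a product of block-triangular maps. Their diagonal blocks are $I$, $I-\eta(aa^\top+\lambda I)$ and $(1-\eta_e)I$, so it too is invertible. Because the one-round map is polynomial, its Jacobian is then invertible almost everywhere.

At $a=c=0$, the first block has the eigenvalue $(1+\eta(1-\lambda))^K>1$.

At $a=c\ne0$, consider the components $b,w$ along $a$ of one column of $B,W$. With $\chi=(1-\eta)^K$, one linearized round maps them to
$$b'=\chi b+(1-\chi)(1-\lambda)w,\qquad w'=(1-\eta_e)w+\eta_e\theta b' .$$
The characteristic polynomial of this map, evaluated at $1$, is
$$(1-\chi)\,\eta_e\,\big(1-\theta(1-\lambda)\big)<0 .$$
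So the map has a real eigenvalue above one. ∎

### C.3 Proof of Proposition 4

Let $n=c(0)/|c(0)|$, $b_0=\sqrt{1-|c(0)|^2}$ and $v=B(0)^\top n/b_0$. Orthonormality of the rows gives $|v|=1$ and
$$B(0)=B_\perp+b_0nv^\top,\qquad n^\top B_\perp=0,\quad B_\perp v=0 .$$
The flow keeps $a$ and $c$ parallel to $n$, with $B=B_\perp+b\,nv^\top$ and $W=\theta B_\perp+w\,nv^\top$. It therefore reduces to (3) with scalars $a,c,b,w$, where $b_0^2\ge1/2$.

Put $x=w/b$, so that $x(0)=\theta$. As long as $x\in[1+\mu/2,\theta]$,
$$\tfrac d{ds}b^2\ge\mu a^2b^2,\qquad \tfrac14qb^2\le M\le qb^2,\qquad a^2\le\frac2q\le\frac2{\mu^2}. \tag{10}$$
The last bound follows from (4), $a(0)=0$ and $M\ge q/8$.

For $\gamma=\infty$ we have $x\equiv\theta$. Otherwise,
$$\dot x=\gamma(\theta-x)-a^2x(x-1),$$
so $x$ cannot exceed $\theta$. At $x=1+\mu/2$, we have $\dot x=\frac\mu2(\gamma-a^2x)>0$, because
$$a^2x\le\frac{\theta+1}{(\theta-1)^2}\le\frac3\theta\qquad\text{for }\theta\ge3 .$$
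Hence (10) holds at all times.

By (4) and (10), $\frac d{ds}(c^2-a^2)\le\frac{2q}\mu\frac d{ds}b^2$. Integrate, and use $q/\mu\ge\mu\ge2$ and $2a^2\le1$:
$$a^2+c^2\le\frac{2q}\mu b^2-\frac q\mu+\frac12+2a^2<\frac{2q}\mu b^2\le\frac{8M}\mu .$$
At $z=8/(\mu+8)$ we have $r=\mu z/8$, so (5) gives $\dot z<0$. Since $z(0)=0$, this level is never reached. ∎

## D Proofs for Section 5

We first record a standard property of two-layer linear models.

**Lemma 10.** *Let $Q$ be a convex quadratic and $\lambda>0$. Every stationary point of $Q(H^\top a)+\frac\lambda2(|a|^2+|H|^2)$ is either a global minimizer, or is the origin and has a negative Hessian eigenvalue.*

*Proof.* Put $F=H^\top a$ and $v=-\nabla Q(F)$. The objective is at least $Q(F)+\lambda|F|$. Stationarity means $\lambda H=av^\top$ and $\lambda a=Hv$.

If $a\ne0$, then $|v|=\lambda$, $v=\lambda F/|F|$ and $|a|^2=|H|^2=|F|$. So $F$ minimizes the convex lower bound, and that bound is attained.

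If $a=0$, then $H=0$. When $|v|\le\lambda$, the point $F=0$ minimizes the lower bound. Otherwise the Hessian form $\lambda(|a|^2+|H|^2)-2a^\top Hv$ takes negative values. ∎

### D.1 Proof of Theorem 5(a)

Write $\mathbb E[\beta\mid X]=P\psi$, $\Lambda=HP-\Omega$, $\ell=\Lambda^\top a$ and $G=\mathbb E[\phi^2\psi\psi^\top]$. Then $J=R+\ell^\top G\ell$ and $\dot\Omega=\gamma\Lambda N$. With $y=N^{1/2}\ell$ and $\bar G=N^{-1/2}GN^{-1/2}$,
$$\dot J_\lambda=-|\dot a|^2-|\dot H|^2-\gamma\langle\bar Gy,Ny\rangle .$$
The matrix $\bar G$ has condition number at most $\Gamma^2$. By Fact 3, the angle between $\bar Gy$ and $Ny$ is at most
$$\vartheta=\arccos\frac{2\Gamma}{\Gamma^2+1}+\arccos\frac{2\sqrt\kappa}{\kappa+1}.$$
The sign of $\cos\vartheta$ is that of
$$4\Gamma\sqrt\kappa-(\Gamma^2-1)(\kappa-1)=(\Gamma+\sqrt\kappa)^2-(\Gamma\sqrt\kappa-1)^2 .$$
Therefore
$$\vartheta\le\pi/2\iff(\sqrt\kappa-1)(\Gamma-1)\le2. \tag{11}$$
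Under our hypothesis, $\dot J_\lambda\le-|\dot a|^2-|\dot H|^2$.

Now let $\mathcal V=J_\lambda+\frac\epsilon2|\Lambda|^2$. Since $\dot\Lambda=\dot HP-\gamma\Lambda N$, a sufficiently small $\epsilon>0$ gives
$$\dot{\mathcal V}\le-\delta\big(|\dot a|^2+|\dot H|^2+|\Lambda|^2\big)$$
for some $\delta>0$. The polynomial $\mathcal V$ is coercive, so trajectories are bounded. Along a trajectory, $|\nabla\mathcal V|$ and the speed are both at most $C(|\dot a|+|\dot H|+|\Lambda|)$. By Fact 2, the trajectory converges.

Its limit has $\Lambda=0$ and is therefore stationary for the oracle objective. By Lemma 10, it is a global minimizer unless it is the origin and the Hessian there has a negative eigenvalue. In that case the Jacobian of the flow is block triangular, with minus this Hessian as a diagonal block. Fact 1 applies. ∎

### D.2 Proof of Theorem 5(b)

Let $X$ be binary, with $\phi$ as in (2). Let $T$ be an independent uniform sign, and let $Y=\phi(X)T+\varepsilon$. Take $\beta=(T,1)$ and write $h=cT+b$.

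In the plane $L^2(P_X)$, the angle between $1$ and $\phi^2$ is $\arccos\frac{2\Gamma}{\Gamma^2+1}$. By Fact 3, there is a positive definite operator $\mathcal N$ of condition number $\kappa$ such that $\mathcal N^{-1}1$ makes the angle $\arccos\frac{2\sqrt\kappa}{\kappa+1}$ with $1$, on the side opposite to $\phi^2$. By (11),
$$\langle\phi^2,\mathcal N^{-1}1\rangle<0 .$$
Let $\psi$ consist of the orthonormal eigenfunctions of $\mathcal N$, each multiplied by the square root of its eigenvalue. This model is closed, and $N$ has condition number $\kappa$. Each coordinate of $e$ evolves as $\dot e=\gamma\mathcal N(b1-e)$. Solutions exist for all positive times by the argument of Appendix B.1.

Let $0<\lambda<1$. At an equilibrium, $e\equiv b$, and hence $b=0$. Then either $a=c=0$, where the Jacobian has the eigenvalue $1-\lambda>0$, or $a=c$ with $|a|^2=1-\lambda$.

In the second case, the components of $(b,e)$ along $a$ have the decoupled linearization
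$$\dot b=-b+(1-\lambda)\langle\phi^2,e\rangle,\qquad \dot e=\gamma\mathcal N(b1-e).$$
Substituting $b=1$ and $e=(\zeta+\mathcal N)^{-1}\mathcal N1$ shows that $\gamma\zeta>0$ is an eigenvalue whenever
$$1+\gamma\zeta=(1-\lambda)\big(1-\zeta\langle\phi^2,(\zeta+\mathcal N)^{-1}1\rangle\big).$$
Fix $\zeta_0>0$ so small that the inner product is negative at $\zeta_0$. For all sufficiently small $\gamma$ and $\lambda$, the right side exceeds the left at $\zeta_0$. As $\zeta\to\infty$, the right side stays bounded and the left side diverges. So there is a positive root.

Every equilibrium thus has a positive eigenvalue. By Fact 1, the convergent trajectories start in a null set. ∎

### D.3 Proof of Proposition 6

Conditioning on $X$ gives
$$\widetilde J_e=\mathbb E\operatorname{Var}(g^\top h\mid X)+\mathbb E\big(g^\top(e^h-e)\big)^2 .$$
Comparing with (1) proves the first claim.

The modified flow is therefore a gradient flow, in a constant metric, of the coercive polynomial $\mathcal V=J_\lambda+\frac\lambda2|\Omega|^2$. By Fact 2, it converges.

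The loss $J$ is a convex quadratic in $(H,\Omega)^\top a$, so Lemma 10 applies with $(H,\Omega)$ in place of $H$. In any constant metric, a negative Hessian eigenvalue gives a positive eigenvalue of the linearized flow. By Fact 1, almost every limit is a global minimizer.

Finally, take a rank-one factorization of $(w^*,\omega^*)$ whose two factors have equal norms. It has $J=0$ and $\mathcal V=\lambda\sqrt{|w^*|^2+|\omega^*|^2}$. Since $R\le J\le2\mathcal V$, the regret bound follows. ∎
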